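# On the Gain of the Cone Rule over the 100% Rule of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone rule of Fampa and Lee certifies more right-hand sides than the classical 100% rule, from the same solver output. We ask how its gain is distributed over directions, and how much that distribution depends on the hidden basis. With $m$ constraints, let $X$ be $m$ times the logarithm of the factor by which the cone rule lengthens the certified step in a random direction. Under a moment condition, we show that $X$ is asymptotically a scaled non-central chi-square variable, with parameters computable from the sensitivity report in linear time. For every feasibility cone of normalized solid angle $O(m^{-1/2})$ and every interior right-hand side, placed in a random orientation, $X$ is asymptotically $\frac{\pi}{4}\chi_1^2$ times a number in $[1,\pi/2]$. The median of $e^X$ then lies asymptotically between $1.4294\ldots$ and $1.7528\ldots$, and both bounds are sharp. For Gaussian bases, we find the limit law of the median radial expansion factor, which is not a constant. Finally, for the autoregressive family, we prove that this factor grows exponentially at all five correlations tested by Fampa and Lee, including two where their data are flat, but stays bounded at an intermediate correlation.

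## 1. Introduction

For each right-hand side coefficient of a linear program, a sensitivity report lists how far that coefficient alone can move before the optimal basis becomes infeasible. The 100% rule of [Bradley et al. (1977)] turns these ranges into a certificate for simultaneous changes. Recently, [Fampa and Lee (2026)] observed that the closed conical hull of the certified region is also certified, and gave a linear-time membership test for it. This is their *cone rule*.

To fix the setting, consider
$$\min\{c^\top x : Ax=b,\ x\ge \mathbf 0\},\tag{P}$$
with $m$ rows, and a basis $\beta$ such that $\bar x:=A_\beta^{-1}b>\mathbf 0$. The basis is feasible exactly for right-hand sides in the cone $\mathcal B_\beta:=A_\beta\mathbb R^m_+$. For a direction $d$, let $V_{100\%}(d)$ and $V_{\mathcal K}(d)$ be the suprema of the steps $t$ for which the two rules certify $b+td$. Fampa and Lee compare the rules through the *median radial expansion factor*
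$$R_m:=\operatorname{median}_d\,\bigl(V_{\mathcal K}(d)/V_{100\%}(d)\bigr)^m,$$
with $d$ uniform on the unit sphere. For Gaussian bases with $200\le m\le1600$, they report values between $1.58$ and $1.70$. For several structured families they observe rapid growth, which they leave unproved.

Our question concerns the whole distribution of the *gain*
$$X:=m\log\bigl(V_{\mathcal K}(d)/V_{100\%}(d)\bigr).$$
*Does the gain obey a limit law, and what does that law retain of the hidden basis?* We find that it retains only two numbers. In a random orientation, the median of $e^X$ is confined to a short interval that does not depend on the basis. With $q=0.45493\ldots$ the median of $\chi_1^2$, its endpoints are
$$R_{\min}:=e^{\pi q/4}=1.4294\ldots,\qquad R_{\max}:=e^{\pi^2q/8}=1.7528\ldots.$$

**Organization and contributions.** In §2, we write the cone rule along a ray as a regression problem. In §3, we prove a chi-square law for deterministic reports, and characterize bounded and exponential behavior of $R_m$. In §4, we prove our main result, the limit law for a cone in random orientation, with the sharp bounds above. In §5, we determine the limit law of $R_m$ for Gaussian bases. In §6, we determine its exponential rate for the AR(1) family. In §7, we compare with the reported experiments and state what remains open.

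**Notation.** We write $H:=A_\beta^{-1}$, $y^\pm:=\max\{\pm y,0\}$ and $c_0:=1/\sqrt{2\pi}$. The vectors $\mathbf e_i$ and $\mathbf e$ are the standard unit vectors and their sum. The variables $Z,Z',Z_1,Z_2,\ldots$ are independent standard normals, $\gamma,\gamma'$ are independent standard Gaussian vectors in $\mathbb R^m$, and $u$ is uniform on the unit sphere. Limits are taken as $m\to\infty$, and we usually suppress dependence on $m$. The arrow $\Rightarrow$ denotes convergence in law, while $O_P$ and $o_P$ denote orders in probability.

## 2. The two rules along a ray

Let $[L_i,U_i]$ be the set of $\delta_i$ with $b+\delta_i\mathbf e_i\in\mathcal B_\beta$. We call $(b,L,U)$ the *report*. We have $L_i<0<U_i$, and at least one of the two bounds is finite. Reading $1/(\pm\infty)$ as $0$, put
$$w_i:=\tfrac12\Bigl(\frac1{U_i}-\frac1{L_i}\Bigr),\qquad \mu_i:=\tfrac12\Bigl(\frac1{U_i}+\frac1{L_i}\Bigr),\qquad \phi(\delta):=\sum_{i=1}^m\bigl(w_i|\delta_i|+\mu_i\delta_i\bigr).$$
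Then $w_i>0$ and $|\mu_i|\le w_i$. The 100% rule certifies $\{b\}+\Delta_{100\%}$, where $\Delta_{100\%}:=\{\delta:\phi(\delta)\le1\}$. The cone rule certifies the closed conical hull $\mathcal K_\beta(b)$ of that set.

**Lemma 2.1.** *Let $F_d(s):=\phi(d-sb)-s$. Then*
$$1/V_{100\%}(d)=F_d(0),\qquad 1/V_{\mathcal K}(d)=\Bigl(\inf_{s\in\mathbb R}F_d(s)\Bigr)^+.$$

*Proof.* The first formula follows from the positive homogeneity of $\phi$. For the second, we use the description from [Fampa and Lee (2026), §3]:
$$\mathcal K_\beta(b)=\{y:\phi(y-\omega b)\le\omega\text{ for some }\omega\in\mathbb R\}.$$
Indeed, the right side is a polyhedral cone containing $\{b\}+\Delta_{100\%}$, and necessarily $\omega\ge0$. Its points with $\omega>0$ are positive multiples of points of $\{b\}+\Delta_{100\%}$. A point $y$ with $\omega=0$ is the limit of the points $y+\epsilon b$, which admit $\omega=\epsilon$.

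Now substitute $y=b+td$ and $\omega=1+ts$, with $t>0$. We find that $b+td\in\mathcal K_\beta(b)$ if and only if $F_d(s)\le1/t$ for some $s$. ∎

The gain is unchanged by positive scaling of $d$, so we may take $d=\gamma$. The event $\phi(\gamma)=0$ has probability at most $2^{-m}$, and we set $X:=0$ there.

We will use the *convexity lemma* (see [Pollard (1991)]): if random convex functions on $\mathbb R$ converge in probability at each point to a deterministic finite function, then they converge in probability uniformly on compact sets.

**Some related literature.** [Cai and Cai (1997)] extend the 100% rule to other data of (P), and [Wendell (1985)] develops the tolerance approach, which uses the basis. We know of no earlier limit theorem for the gain.

By Lemma 2.1, the cone rule performs a weighted, tilted $\ell_1$ regression of $d$ on $b$, and $X$ resembles a likelihood-ratio statistic. Chi-square limits for such statistics go back to [Wilks (1938)] and, for $\ell_1$ regression, to [Koenker and Bassett (1982)]. The proof in §3 adapts the arguments of [Pollard (1991)] and [Knight (1998)]. In our setting, the weights, the tilt and the regressor all come from one hidden matrix, and §§4–6 deal with that dependence.

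## 3. A chi-square law for the gain

From the report, we compute in $O(m)$ operations
$$W:=\sum_iw_i,\qquad Q:=\sum_iw_ib_i^2,\qquad D:=1+\sum_i\mu_ib_i,$$
and then the *dispersion* $\kappa$ and the *imbalance* $\theta$:
$$\kappa:=\frac{m\sum_iw_i^2b_i^2}{WQ},\qquad \theta:=\frac{\sqrt m\,D}{\sqrt{WQ}}.$$
To exclude reports dominated by a few coordinates, we put
$$\tilde w_i:=\frac{mw_i}{W},\qquad \tilde b_i:=b_i\sqrt{\frac WQ},\qquad M:=\frac1m\sum_i(\tilde w_i^6+\tilde b_i^6).$$

**Theorem 3.1.** *Consider a sequence of reports for which $M$ is bounded.*

*(a) The variable $\hat Z:=\sum_iw_ib_i\operatorname{sign}(d_i)\big/\bigl(\sum_iw_i^2b_i^2\bigr)^{1/2}$ satisfies $\hat Z\Rightarrow Z$. If $\theta=o(\sqrt m)$, then*
$$X=\frac\pi4\bigl(\sqrt\kappa\,\hat Z+\theta\bigr)^2+o_P(1+\theta^2),$$
$$\log R_m=\frac\pi4\operatorname{median}\bigl(\sqrt\kappa\,Z+\theta\bigr)^2+o(1+\theta^2).$$

*(b) If $|\theta|\ge\epsilon\sqrt m$ for a fixed $\epsilon>0$, then $\liminf m^{-1}\log R_m\ge\pi\epsilon^2/4$.*

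*In particular, $\limsup R_m<\infty$ if and only if $\theta$ is bounded, and $\liminf R_m^{1/m}>1$ if and only if $\liminf|\theta|/\sqrt m>0$.*

*Proof.* The averages over $i$ of $\tilde w_i$, $\tilde w_i\tilde b_i^2$ and $\tilde w_i^2\tilde b_i^2$ are $1$, $1$ and $\kappa$. Every monomial of degree at most six in $\tilde w_i,|\tilde b_i|$ has average at most $1+M$. So $\kappa$ is bounded above. It is also bounded away from zero, because Cauchy–Schwarz gives $1\le\kappa\cdot\frac1m\sum_i\tilde b_i^2$. Lyapunov's central limit theorem, with third moments, now gives $\hat Z\Rightarrow Z$.

Let $r(y,v):=|y-v|-|y|+v\operatorname{sign}(y)$. This function is convex in $v$, and $0\le r(y,v)\le2|v|\,\mathbf 1_{\{|y|\le|v|\}}$. Direct substitution gives
$$\Psi(z):=\frac mW\Bigl[F_\gamma\Bigl(z\sqrt{\tfrac{W}{mQ}}\Bigr)-F_\gamma(0)\Bigr]=-z\bigl(\sqrt\kappa\,\hat Z+\theta\bigr)+N(z),$$
where $N(z):=\sum_i\tilde w_i\,r(\gamma_i,z\tilde b_i/\sqrt m)$.

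The function $\mathbb E\,r(Z,v)=\mathbb E|Z-v|-\mathbb E|Z|$ vanishes with its derivative at $v=0$, and has second derivative $2c_0e^{-v^2/2}$. Hence it lies between $c_0(v^2-v^4/12)$ and $c_0v^2$. Also $\mathbb E\,r(Z,v)^2\le8c_0|v|^3$. Therefore, for a constant $C$,
$$c_0z^2-\frac{Cz^4}{m}\le\mathbb EN(z)\le c_0z^2,\qquad \operatorname{Var}N(z)\le\frac{C|z|^3}{\sqrt m}.\tag{1}$$
The variable $S:=mF_\gamma(0)/W$ has mean $2c_0m$ and variance $O(m)$. When $S>0$, Lemma 2.1 gives
$$X=-m\log\bigl[(1+\inf\Psi/S)^+\bigr].\tag{2}$$

(a) Put $\lambda:=1+|\theta|=o(\sqrt m)$ and $\eta:=(\sqrt\kappa\,\hat Z+\theta)/\lambda=O_P(1)$. By (1) and the convexity lemma, $N(\lambda z)/\lambda^2\to c_0z^2$ in probability, uniformly on compact sets. So $\Psi(\lambda z)/\lambda^2=-\eta z+c_0z^2+o_P(1)$ on such sets.

For $\eta$ in a bounded set, this quadratic exceeds $1$ at both ends of a fixed large interval, while $\Psi(0)=0$. By convexity, the infimum is then attained in that interval, outside an event of vanishing probability. Thus
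$$\inf\Psi=-\frac{(\sqrt\kappa\,\hat Z+\theta)^2}{4c_0}+o_P(\lambda^2).$$
This is $o_P(m)$, so we can expand the logarithm in (2). As $1/(8c_0^2)=\pi/4$, we obtain the formula for $X$.

For the medians, pass to any subsequence along which $\kappa$ converges and $\theta$ converges in $[-\infty,\infty]$. Then $X/\lambda^2$ and $\frac\pi4(\sqrt\kappa Z+\theta)^2/\lambda^2$ have the same limit law. That law has a unique median, to which both medians converge.

(b) Take $z:=\operatorname{sign}(\theta)\,\epsilon\sqrt m/(2c_0)$. By (1), $\Psi(z)\le-\epsilon^2m/(4c_0)+O_P(\sqrt m)$. By (2), $X\ge-m\Psi(z)/S\ge(\pi\epsilon^2/4-o_P(1))m$.

The last assertions follow by applying (a) and (b) to subsequences. ∎

**Remark 3.2.** Because the theorem holds for every sequence, its errors are uniform over reports with $M\le C$ and $|\theta|\le C$. So (a) also applies, with $o_P(1)$ errors, to random reports independent of $d$ that have $M=O_P(1)$ and $\theta=O_P(1)$. In that case $\hat Z$ is asymptotically independent of $(\kappa,\theta)$.

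## 4. The case of a random orientation

Both rules depend on how $\mathcal B_\beta$ sits relative to the coordinate axes. To separate this from the shape of the cone, we fix $(A_\beta,b)$ and apply the rules to $(OA_\beta,Ob)$, where $O$ is a uniformly random orthogonal matrix. Scaling $b$ does not affect $X$, so we assume that $\|b\|=1$.

Let $a^k$ be the $k$-th row of $H$, as a column vector, divided by $\bar x_k$. Then $a^k\cdot b=1$. Define
$$T:=\operatorname{conv}\{\mathbf 0,-a^1,\ldots,-a^m\},\qquad g(z):=\max_{a\in T}a\cdot z.$$
The largest feasible step from $b$ along $z$ is $1/g(z)$. Write $g_{\rm ev}$ and $g_{\rm od}$ for the even and odd parts of $g$. With $u_i:=O^\top\mathbf e_i$, the rotated problem has
$$w_i=g_{\rm ev}(u_i),\qquad \mu_i=g_{\rm od}(u_i),\qquad (Ob)_i=b\cdot u_i.\tag{3}$$

Let $\Omega:=\Pr(\gamma\in\mathcal B_\beta)$ be the normalized solid angle of the cone. Put $\ell:=\mathbb Eg(\gamma)$, and let $\nu:=\mathbb E[\gamma g(\gamma)]=\mathbb E\nabla g(\gamma)$ be the Steiner point of $T$. Our two shape parameters are
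$$\kappa_0:=\frac{\mathbb E\,g_{\rm ev}(\gamma)^2}{\ell^2},\qquad \alpha:=\frac{\bigl(\mathbb E(g_{\rm od}(\gamma)-\nu\cdot\gamma)^2\bigr)^{1/2}}{\ell}.$$
Both are unchanged by rotating or scaling $g$. Note that $\ell\alpha$ is the Gaussian $L^2$ distance from $g_{\rm od}$ to the linear functions.

Finally, write $z_\perp:=z-(b\cdot z)b$. As $|a\cdot b|\le1$ on $T$,
$$|g(z)-g(z_\perp)|\le|b\cdot z|.\tag{4}$$

**Lemma 4.1.**

*(a) $\operatorname{diam}T\le\ell/c_0$. Hence $g$ is $(\ell/c_0)$-Lipschitz, and $\mathbb Eg(\gamma)^p\le C_p\ell^p$ for $p\ge1$, with $C_p$ depending only on $p$.*

*(b) $1+b\cdot\nu=\Omega$.*

*(c) $\Omega\ge\frac12\Pr(Z\ge2\ell)$. In particular, $\Omega\to0$ implies $\ell\to\infty$.*

*Proof.* (a) For $a,a'\in T$, we have $\ell\ge\mathbb E\max\{a\cdot\gamma,a'\cdot\gamma\}=c_0\|a-a'\|$. The Lipschitz bound follows from $\mathbf 0\in T$, and the moment bound from Gaussian concentration.

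(b) In the interior of $\mathcal B_\beta$, we have $\nabla g=\mathbf 0$. At almost every other point, $\nabla g=-a^k$ for some $k$, and so $b\cdot\nabla g=-1$. Thus $b\cdot\nu=-(1-\Omega)$.

(c) By Jensen's inequality, $\mathbb Eg(\gamma_\perp)\le\ell$. So $g(\gamma_\perp)\le2\ell$ with probability at least $\frac12$. If the independent event $b\cdot\gamma\ge2\ell$ also occurs, then $a^k\cdot\gamma=a^k\cdot\gamma_\perp+b\cdot\gamma\ge0$ for every $k$. ∎

The next lemma is a general fact about support functions. For even functions it is a case of the moment comparison of [Latała and Oleszkiewicz (1999)], and related planar results are in [Harrell and Henrot (2010)]. We use it only as a tool, and include a proof for completeness.

**Lemma 4.2.** $1\le\kappa_0\le\kappa_0+\alpha^2\le\pi/2$.

*Proof.* The first inequality holds because $\mathbb Eg_{\rm ev}(\gamma)=\ell$. For the last, note that $\ell^2(\kappa_0+\alpha^2)=\mathbb Eg(\gamma)^2-\|\nu\|^2$.

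Let $f(z):=\mathbb Eg(z+\epsilon\gamma)$, a smooth convex function with bounded derivatives and with gradient in $T$. For $0\le t\le 1$, put $\gamma^t:=t\gamma+\sqrt{1-t^2}\,\gamma'$ and $\psi(t):=\mathbb E[f(\gamma)f(\gamma^t)]$. Gaussian integration by parts gives
$$\psi'(t)=\mathbb E\bigl[\nabla f(\gamma)\cdot\nabla f(\gamma^t)\bigr],\qquad \psi''(t)=\mathbb E\operatorname{tr}\bigl[\nabla^2f(\gamma)\nabla^2f(\gamma^t)\bigr].$$
For a unit vector $v$, the non-negative function $v^\top\nabla^2f\,v$ has integral at most $\operatorname{diam}T$ along each line parallel to $v$. Given $\gamma$, the component of $\gamma^t$ along $v$ is independent of the orthogonal components, and has density at most $c_0/\sqrt{1-t^2}$. So, by Lemma 4.1(a),
$$0\preceq\mathbb E\bigl[\nabla^2f(\gamma^t)\mid\gamma\bigr]\preceq\frac{\ell}{\sqrt{1-t^2}}\,I.$$
Moreover $\mathbb E\operatorname{tr}\nabla^2f(\gamma)=\mathbb E[\gamma\cdot\nabla f(\gamma)]\le\ell$, because $\nabla f\in T$. Hence $\psi''(t)\le\ell^2/\sqrt{1-t^2}$, and
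$$\mathbb Ef(\gamma)^2-(\mathbb Ef(\gamma))^2-\|\mathbb E\nabla f(\gamma)\|^2=\int_0^1(1-t)\psi''(t)\,dt\le\Bigl(\frac\pi2-1\Bigr)\ell^2.$$
Now let $\epsilon\to0$. ∎

The vectors $u_i$ in (3) are dependent. The next two lemmas supply a law of large numbers and a central limit theorem for sums over all $m$ of them.

**Lemma 4.3.** *For $m\ge3$ and every square-integrable $f$ on the sphere, $\operatorname{Var}\sum_if(u_i)\le2m\operatorname{Var}f(u)$.*

*Proof.* Given $u_1$, the vector $u_2$ is uniform on the equator $u_1^\perp$. Averaging over equators annihilates the odd spherical harmonics, and multiplies those of degree $2j\geq 2$ by
$$(-1)^j\frac{1\cdot3\cdots(2j-1)}{(m-1)(m+1)\cdots(m+2j-3)}$$
(see [Groemer (1996), §3.4]). These numbers have modulus at most $1/(m-1)$. Hence $|\operatorname{Cov}(f(u_1),f(u_2))|\le\operatorname{Var}f(u)/(m-1)$, and we sum over pairs. ∎

We repeatedly use the following consequence of polar coordinates. If $f$ is positively homogeneous of a fixed degree $k$, then $\mathbb Ef(\gamma)=\mathbb E\|\gamma\|^k\,\mathbb Ef(u)$. Here $\mathbb E\|\gamma\|^k\sim m^{k/2}$, with equality for $k=2$.

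**Lemma 4.4.** *For each $m$, let $f:\mathbb R^m\to\mathbb R$ be odd, positively homogeneous of degree one and $C$-Lipschitz, with $C$ fixed. Suppose that $f(z)=f(z_\perp)$, that $\mathbb E\nabla f(\gamma)=\mathbf 0$, and that $\mathbb Ef(\gamma)^2\to\tau^2$. Then*
$$\xi:=\sqrt m\sum_if(u_i)(b\cdot u_i)$$
*has mean zero, and $\xi\Rightarrow\tau Z$.*

*Proof.* We use Stein's device of infinitesimal rotations, as in [Meckes (2008)]. Choose coordinates with $b=\mathbf e_1$, so that $\partial_1f=0$. Write $u_{ij}$ for the $j$-th entry of $u_i$, and put
$$Y:=\sum_if(u_i)u_i,\qquad v:=\sum_iu_{i1}^2\nabla f(u_i).$$
Then $\xi=\sqrt m\,Y_1$. Reflecting the first coordinate shows that $\mathbb EY_1=0$.

For $j\ge2$, let $\mathcal D_j$ denote differentiation along the simultaneous rotation $\dot u_{i1}=u_{ij}$, $\dot u_{ij}=-u_{i1}$ of all the $u_i$. Almost surely,
$$\mathcal D_jY_1=Y_j-v_j,\qquad \mathcal D_jY_j=-Y_1-\sum_iu_{i1}u_{ij}\,\partial_jf(u_i).$$
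Euler's identity $z\cdot\nabla f(z)=f(z)$ gives $\sum_{j\ge2}\mathcal D_jY_j=-mY_1$.

By rotation invariance, applying $\mathcal D_j$ to a Lipschitz function of $O$ gives a variable of mean zero. We apply this to $Y_je^{\mathrm it\xi}$ and sum over $j$, obtaining
$$\mathbb E[\xi e^{\mathrm it\xi}]=\mathrm it\,\mathbb E[\Gamma e^{\mathrm it\xi}],\qquad \Gamma:=\|Y\|^2-Y_1^2-Y\cdot v.\tag{5}$$

As $f$ is odd and Lipschitz, Gaussian concentration gives $\mathbb E|f(u)|^p=O(m^{-p/2})$. By Lemma 4.3, $\|Y\|^2=\sum_if(u_i)^2$ has mean $\mathbb Ef(\gamma)^2$ and variance $O(1/m)$, and also $\mathbb EY_1^2=O(1/m)$.

The vector $\nabla f(u_i)$ depends only on the direction of $(u_i)_\perp$. It is therefore independent of $u_{i1}$ and distributed as $\nabla f(\gamma)$, so $\mathbb Ev=\mathbf 0$. Lemma 4.3, applied to each coordinate, gives $\mathbb E\|v\|^2\le2mC^2\,\mathbb Eu_{11}^4=O(1/m)$.

Together, these estimates give $\mathbb E|\Gamma-\tau^2|\to0$. By (5), the characteristic function $\chi$ of $\xi$ satisfies $\chi'(t)=-t\tau^2\chi(t)+o(1)$, uniformly on compact sets. Hence $\chi(t)\to e^{-\tau^2t^2/2}$. ∎

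**Theorem 4.5.** *Take any sequence of bases with $\Omega=O(m^{-1/2})$ and any right-hand sides interior to their cones, and give them a uniformly random orientation $O$. If $\kappa_0\to\bar\kappa$ and $\alpha\to\bar\alpha$, then*
$$X\Rightarrow\frac\pi4(\bar\kappa+\bar\alpha^2)Z^2,\qquad \log R_m\Rightarrow\frac\pi4\operatorname{median}_Z\bigl(\sqrt{\bar\kappa}\,Z+\bar\alpha Z'\bigr)^2.$$
*The first limit is over $O$ and $d$ jointly, and the second is over $O$.*

*Proof.* By Lemma 4.1(c), $\ell\to\infty$. By Lemma 4.1(a), the variables $\sqrt m\,g_{\rm ev}(u_i)/\ell$ and $\sqrt m\,(b\cdot u_i)$ have bounded moments of every order. By Lemma 4.3, the average over $i$ of any fixed monomial in them is within $o_P(1)$ of the corresponding moment of $g_{\rm ev}(\gamma)/\ell$ and $b\cdot\gamma$.

By (4), replacing $g_{\rm ev}(\gamma)$ with $g_{\rm ev}(\gamma_\perp)$ changes these moments by $o(1)$. After that replacement, the two variables are independent. So the rotated report (3) has
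$$W=(1+o_P(1))\,\ell\sqrt m,\qquad Q=(1+o_P(1))\,\frac{\ell}{\sqrt m},\qquad \kappa=\kappa_0+o_P(1),\qquad M=O_P(1).$$

It remains to find the law of $\theta=(1+o_P(1))\sqrt m\,D/\ell$. By (3) and Lemma 4.1(b),
$$\mathbb ED=1+\mathbb E[g_{\rm od}(\gamma)(b\cdot\gamma)]=1+b\cdot\nu=\Omega.$$
Put $\bar g(z):=g_{\rm od}(z_\perp)$ and $\bar\nu:=\mathbb E\nabla\bar g(\gamma)$, which is orthogonal to $b$. Let $f(z):=(\bar g(z)-\bar\nu\cdot z)/\ell$. By (4), the Gaussian $L^2$ distance between $\bar g$ and $g_{\rm od}$ is at most $1$, so their distances to the linear functions differ by at most $1$. Thus $f$ satisfies the hypotheses of Lemma 4.4, with $\tau=\bar\alpha$ and $C=2/c_0$.

Since $\sum_i(\bar\nu\cdot u_i)(b\cdot u_i)=\bar\nu\cdot b=0$, we have
$$D=1+\frac{\ell}{\sqrt m}\,\xi+\sum_i(g_{\rm od}-\bar g)(u_i)\,(b\cdot u_i).$$
The $i$-th term of the last sum has modulus at most $(b\cdot u_i)^2$, so that sum has variance $O(1/m)$ by Lemma 4.3. Using $\mathbb E\xi=0$ and $\mathbb ED=\Omega$, we conclude that
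$$\frac{\sqrt m\,D}{\ell}=\xi+\frac{\sqrt m\,\Omega}{\ell}+O_P(1/\ell)=\xi+o_P(1).$$
Hence $\theta\Rightarrow\bar\alpha Z'$. Both limits follow from Theorem 3.1(a) and Remark 3.2. ∎

**Corollary 4.6.** *In the setting of Theorem 4.5, without assuming that $\kappa_0$ and $\alpha$ converge:*

*(a) $X/(\kappa_0+\alpha^2)\Rightarrow\frac\pi4Z^2$, and every limit point of the median of $e^X$ over $(O,d)$ lies in $[R_{\min},R_{\max}]$.*

*(b) $R_m=O_P(1)$ and $R_m\ge R_{\min}-o_P(1)$.*

*(c) If $\alpha\to0$, then $\log R_m=\frac\pi4q\kappa_0+o_P(1)$.*

*Proof.* By Lemma 4.2, every subsequence has a further subsequence to which Theorem 4.5 applies, with $1\le\bar\kappa\le\bar\kappa+\bar\alpha^2\le\pi/2$. For (b), note that $\operatorname{median}(\sqrt{\bar\kappa}Z+t)^2\ge\bar\kappa q$ for every $t$, because a centered interval has the largest normal mass among intervals of its length. ∎

**Example 4.7.** Both bounds are attained by a rotated orthant. Take $A_\beta=I$, so that $\Omega=2^{-m}$ and $g(z)=\max_kz_k^-/b_k$. We need not normalize $b$ to compute $\kappa_0$ and $\alpha$.

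For $b=\mathbf e$, the mean of $g(\gamma)$ tends to infinity, while its variance is at most $1$ by the Gaussian Poincaré inequality. So $\kappa_0\to1$ and $\alpha\to0$, and $R_m\to R_{\min}$ in probability.

For the nearly degenerate $b=(1/m,1,\ldots,1)^\top$, we have $|g(z)/m-z_1^-|\le\|z\|/m$, and $z_1^-=(|z_1|-z_1)/2$. So $\kappa_0\to\pi/2$ and $\alpha\to0$, and $R_m\to R_{\max}$ in probability. ♣

## 5. Gaussian bases

Now let $A_\beta$ have independent standard normal entries. Let the $\bar x_k$ be independent draws from a fixed distribution bounded below by a positive constant, independent of $A_\beta$, and set $b:=A_\beta\bar x$. This includes the standard-normal ensemble of Fampa and Lee.

Let $\lambda_1\le\cdots\le\lambda_m$ be the eigenvalues of $A_\beta^\top A_\beta$. We use three published facts.

- There are random variables $0<\Lambda_1<\Lambda_2<\cdots$, the real *hard-edge* points, such that $(m\lambda_1,\ldots,m\lambda_k)\Rightarrow(\Lambda_1,\ldots,\Lambda_k)$ for each fixed $k$ [Ramírez and Rider (2009), Theorem 1].
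- $\Pr(\Lambda_1>t)=e^{-t/2-\sqrt t}$ [Edelman (1988)].
- If $A'$ is an $m\times(m-k)$ standard Gaussian matrix and $v$ is a unit vector, then $1/\bigl(v^\top(A'^\top A')^{-1}v\bigr)$ has law $\chi^2_{k+1}$ [Muirhead (1982), Theorem 3.2.12].

Put $\zeta^{(m)}:=\bigl(1/(m\lambda_1),\ldots,1/(m\lambda_m),0,\ldots\bigr)$ and $\zeta:=(1/\Lambda_j)_{j\ge1}$.

**Lemma 5.1.** *We have $\zeta^{(m)}\Rightarrow\zeta$ in the sequence space $\ell_1$, and $\Pr\bigl(\sum_{j\ge2}\zeta_j>t\bigr)\le12/t$ for $t>0$.*

*Proof.* Delete $k$ columns of $A_\beta$ to get $A'$, and let $S:=(A'^\top A')^{-1}$. Cauchy interlacing gives $\sum_{j>k}\zeta_j^{(m)}\le\operatorname{tr}(S)/m$. For $k\ge2$, the right side has mean at most $1/(k-1)$. By Fatou's lemma, the same bound holds for $\mathbb E\sum_{j>k}\zeta_j$. With the convergence of each finite initial segment, this proves convergence in $\ell_1$.

Now take $k=1$, and let $v$ be an independent uniform unit vector in $\mathbb R^{m-1}$. Given $S$, the variable $v^\top Sv$ has mean $\tau:=\operatorname{tr}(S)/(m-1)$ and second moment at most $3\tau^2$. By the Paley–Zygmund inequality, it exceeds $\tau/2$ with conditional probability at least $1/12$. Therefore
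$$\Pr(\tau>t)\le12\Pr(\chi_2^2<2/t)\le12/t.$$
As $\sum_{j\ge2}\zeta_j^{(m)}\le\tau$, the bound passes to the limit. ∎

For a non-zero, non-negative $z\in\ell_1$, define
$$\mathsf K(z):=\frac{\sum_jz_j}{\Bigl(\mathbb E\sqrt{\sum_jz_jZ_j^2}\Bigr)^2}.$$
This function is scale invariant. It is continuous, because replacing $z$ with $z'$ changes the expectation by at most $\|z-z'\|_1^{1/2}$. Jensen's inequality gives $\mathsf K(z)>1$. When $\sum_jz_j=1$, we have $\sqrt{\sum_jz_jZ_j^2}\ge\sum_jz_j|Z_j|$. So $\mathsf K(z)\le\pi/2$, with equality exactly when $z$ has one non-zero entry.

**Theorem 5.2.** *For Gaussian bases,*
$$R_m\Rightarrow R_\infty:=\exp\Bigl(\frac{\pi q}4\,\mathsf K(\zeta)\Bigr).$$
*The limit does not depend on the distribution of the $\bar x_k$. It lies strictly between $R_{\min}$ and $R_{\max}$ almost surely, and it is not almost surely constant.*

*Proof.* Up to scaling, $g(z)=\Phi(Hz)$, where $\Phi(y):=\max_ky_k^-/\bar x_k$. Condition on $\bar x$. The function $\Phi$ has a bounded Lipschitz constant, so $\operatorname{Var}\Phi(\gamma)=O(1)$. Almost surely, a positive fraction of the $\bar x_k$ lie below a fixed constant, so $\mathbb E\Phi(\gamma)\to\infty$. With $\bar\Phi:=\mathbb E\Phi(u)$, polar coordinates give
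$$\epsilon_m^2:=\frac{\operatorname{Var}\Phi(u)}{\bar\Phi^2}\le\frac{\operatorname{Var}\Phi(\gamma)}{(\mathbb E\Phi(\gamma))^2}\longrightarrow0.$$

The law of $H$ is invariant under left multiplication by orthogonal matrices. So, given $H^\top H$, the direction of $Hz$ is uniform for each $z\ne\mathbf 0$. Writing $\|H\|_F$ for the Frobenius norm, we obtain
$$\mathbb E\Bigl[\bigl(\Phi(H\gamma)-\bar\Phi\|H\gamma\|\bigr)^2\Bigm|H^\top H,\bar x\Bigr]=\epsilon_m^2\,\bar\Phi^2\|H\|_F^2.$$
By Markov's inequality, $\Phi(Hz)$ is approximated by the even function $\bar\Phi\|Hz\|$, with relative error $o_P(1)$ in Gaussian $L^2$. For that function, the ratio of the second moment to the squared mean is $\mathsf K(\zeta^{(m)})\le\pi/2$. Consequently
$$\alpha=o_P(1),\qquad \kappa_0=\mathsf K(\zeta^{(m)})+o_P(1).$$

The $2^m$ cones obtained by changing the signs of columns of $A_\beta$ tile $\mathbb R^m$ and have the same law. Hence $\mathbb E\Omega=2^{-m}$. Also, $(A_\beta,b)$ has the same law as $(OA_\beta,Ob)$, for an independent $O$.

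Every subsequence has a further subsequence along which $\alpha\to0$ and $\sqrt m\,\Omega\to0$ almost surely. Along it, we apply Corollary 4.6(c) conditionally on $(A_\beta,b)$. This gives
$$\log R_m=\frac{\pi q}4\,\mathsf K(\zeta^{(m)})+o_P(1),$$
and Lemma 5.1 yields the limit.

All entries of $\zeta$ are positive, so $1<\mathsf K(\zeta)<\pi/2$. On the other hand, for each $\epsilon>0$ and all large $t$,
$$\Pr\Bigl(\zeta_1>t,\ \sum_{j\ge2}\zeta_j\le\epsilon t\Bigr)\ge1-e^{-1/\sqrt t}-\frac{12}{\epsilon t}>0.$$
By scale invariance and continuity, $\mathsf K(\zeta)$ lies in each neighborhood of $\pi/2$ with positive probability. It is therefore not constant. ∎

## 6. The AR(1) family

Structured bases come with their own orientation, and then $\theta$ can have order $\sqrt m$. We work this out for the autoregressive ensemble of Fampa and Lee. Fix $0<\rho<1$ and let $H_{ki}=\rho^{|k-i|}$, so that $A_\beta$ is the tridiagonal AR(1) precision matrix. The $\bar x_k$ are independent $\mathrm{Exponential}(1)$ variables shifted by $y_0:=1/20$, and $b:=A_\beta\bar x$.

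Extend the sequence $\bar x_k$ to all $k\in\mathbb Z$, and put
$$P_i:=\max_{k\in\mathbb Z}\frac{\rho^{|k-i|}}{\bar x_k},\qquad B_i:=\frac{(1+\rho^2)\bar x_i-\rho\bar x_{i-1}-\rho\bar x_{i+1}}{1-\rho^2},\qquad J(\rho):=\mathbb E[P_0B_0].$$
Every $U_i$ is infinite, and $-1/L_i=\max_{1\le k\le m}\rho^{|k-i|}/\bar x_k$. Thus
$$\mu_i=-w_i,\qquad |2w_i-P_i|\le20\rho^{\min\{i,\,m+1-i\}},\qquad b_i=B_i\quad(1<i<m).\tag{6}$$

**Lemma 6.1.** *The function $J$ is continuous on $(0,1)$, positive on $(0,0.16]$, and negative on $[\frac12,1)$.*

*Proof.* Continuity follows by dominated convergence, as $P_0\le20$. Put $y_n:=y_0\rho^{-n}$ and $\eta:=(1-\rho)/(1+\rho)$. For $y\ge y_0$,
$$G(y):=\Pr(1/P_0>y)=\exp\Bigl(-\sum_{k\in\mathbb Z}(\rho^{|k|}y-y_0)^+\Bigr).$$
Given $1/P_0>y$, the mean of $\bar x_k$ is $1+\max\{y_0,\rho^{|k|}y\}$, by lack of memory. So
$$\mathbb E[B_0\mid1/P_0>y]=\eta+y-\frac{2\rho\,(y_0-\rho y)^+}{1-\rho^2},\qquad \mathbb EB_0=\eta(1+y_0).$$
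Writing $P_0=1/y_0-\int_{y_0}^\infty\mathbf 1_{\{1/P_0>y\}}\,y^{-2}dy$, we get
$$J=\eta+\eta\,\mathbb EP_0-\int_{y_0}^\infty\frac{G(y)}y\,dy+\frac{2\rho}{1-\rho^2}\int_{y_0}^{y_1}\frac{(y_0-\rho y)G(y)}{y^2}\,dy.$$
Now $\mathbb EP_0=-\int_{y_0}^\infty G'(y)\,dy/y$, and $-G'/G=(1+\rho-2\rho^n)/(1-\rho)$ on $(y_{n-1},y_n)$. Therefore
$$(1+\rho)J=1-\rho+\frac{2\rho}{1-\rho}\int_{y_0}^{y_1}\frac{(y_0-\rho y)G(y)}{y^2}\,dy-2\sum_{n\ge1}\rho^n\int_{y_{n-1}}^{y_n}\frac{G(y)}y\,dy.\tag{7}$$

For the lower bound, drop the first integral, and use $\rho^n\le\rho$ and $G(y)\le e^{y_0-y}$. The alternating series for the exponential integral gives
$$\int_{y_0}^\infty\frac{e^{y_0-y}}y\,dy\le e^{y_0}(\log20-0.577+y_0)<2.6.$$
So $(1+\rho)J>1-6.2\rho$, which is positive for $\rho\le0.16$.

For the upper bound, let $\rho\ge\frac12$. Then $G(y_1)\ge e^{-y_0}\ge0.95$ and $G(y_2)\ge e^{-5y_0}\ge0.75$. Using $G\le1$, the first integral in (7) is at most $1-\rho-\rho\log(1/\rho)$. Keeping only the terms $n=1,2$ of the sum, we obtain
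$$(1+\rho)J\le1+\rho-\Bigl(\frac{2\rho^2}{1-\rho}+1.9\rho+1.5\rho^2\Bigr)\log\frac1\rho.$$
Because $\log(1/\rho)\ge2\eta$, the right side is at most $\eta(1-0.8\rho-3\rho^2)$, which is negative. ∎

**Theorem 6.2.** *For the AR(1) ensemble, $R_m^{1/m}$ converges in probability to*
$$r(\rho):=\frac{f(0)}{\min_sf(s)},\qquad\text{where } f(s):=\mathbb E\bigl[P_0\,(Z-sB_0)^-\bigr].$$
*If $J(\rho)\ne0$, then $r(\rho)>1$. If $J(\rho)=0$, then $R_m=O_P(1)$. In particular, $R_m$ grows exponentially for every $\rho\in(0,0.16]\cup[\frac12,1)$, and it is bounded in probability for some $\rho^*\in(0.16,\frac12)$.*

*Proof.* Here $F_\gamma(s)=\sum_i2w_i(\gamma_i-sb_i)^--s$. By (6) and the ergodic theorem, $F_\gamma(s)/m\to f(s)$ in probability for each $s$.

The function $f$ is convex and positive. By Jensen's inequality, $f(s)\ge\mathbb E[P_0(sB_0)^+]$. This tends to infinity with $|s|$, because $B_0$ takes both signs. The convexity lemma then gives $\inf_sF_\gamma(s)/m\to\min f>0$.

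By Lemma 2.1, $V_{\mathcal K}/V_{100\%}\to r(\rho)$ in probability, jointly over $\bar x$ and $\gamma$. Its median given $\bar x$, which is $R_m^{1/m}$, has the same limit. Since $f'(0)=J(\rho)/2$, we have $r(\rho)>1$ whenever $J(\rho)\ne0$.

Suppose now that $J(\rho)=0$. Restricting the maximum in $P_i$ to $|k-i|\le n/3$ changes it by at most $20\rho^{n/3}$. For $n\ge3$, this restriction makes $P_0B_0$ and $P_nB_n$ independent. So the covariances of the centered stationary sequence $P_iB_i$ are absolutely summable, and by (6),
$$D=1-\tfrac12\sum_{i=1}^mP_iB_i+O_P(1)=O_P(\sqrt m).$$
The ergodic theorem shows that $W/m$ and $Q/m$ have positive limits, and that $M=O_P(1)$. Hence $\theta=O_P(1)$, and Remark 3.2 gives $R_m=O_P(1)$.

The final assertion follows from Lemma 6.1 and the intermediate value theorem. ∎

## 7. Looking forward

Our results are asymptotic, and the experimental values we quote are those of [Fampa and Lee (2026)]. Their Gaussian band, $1.58$ to $1.70$, lies inside $(R_{\min},R_{\max})$. They plot medians over instances, and Theorem 5.2 shows that the variation between individual instances does not disappear as $m$ grows.

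For the AR(1) family, they tested $\rho=0.05,0.15,0.5,0.85,0.95$, and saw no growth at the last two values up to $m=1600$. By Theorem 6.2, growth is eventually exponential at all five. It is slow to appear because
$$\frac{\theta^2}{m}\longrightarrow\frac{J(\rho)^2}{\mathbb EP_0\;\mathbb E[P_0B_0^2]},$$
and $B_0$ has order $1/(1-\rho)$. They also raise the question of whether exponential growth reflects closeness to an orthant. The bounded behavior at $\rho^*$, with exponential growth at both smaller and larger correlations, shows that such closeness does not decide it. For reports with bounded $M$, the imbalance $\theta$ does.

Three questions remain open. First, we have not shown that $\rho^*$ is unique. Second, we have not estimated $M$ and $\theta$ for their generic tridiagonal, symmetric or unimodular ensembles, so our theorems do not yet settle those cases. Third, our proof of Theorem 5.2 uses rotation invariance, and we do not know whether the same limit holds for other dense bases with independent entries.
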